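# A Short Convergence Proof for Smoothed Functional Staffing Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prasad, Prashanth, Bhatnagar and Desai proposed two smoothed functional algorithms, SASOC-SF-N and SASOC-SF-C, for choosing integer staffing levels by simulation. Their main theorem says that, for fixed Lagrange multipliers, the rounded parameter converges almost surely to the rounding of a nearly stationary point. We prove this for both algorithms from the martingale convergence theorem and an elementary inequality. The randomized rounding of the output must use a single draw, since the statement is otherwise false. The original proof also asserts that the unrounded parameter approaches the stationary set. We prove this too, without the ODE method, for fixed multipliers, a continuously differentiable Lagrangian and the idealized Gaussian recursion analyzed there. The argument extends to uniformly ergodic simulations run over growing blocks, and to Cauchy perturbations cut off outside a ball. A two-state example shows that this stronger assertion, and the accompanying theorem on the multipliers, both fail for the algorithms as printed.

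**Keywords:** Stochastic approximation, service systems, smoothed functional algorithm, generalized projection, Moreau envelope

## 1 Introduction

A service provider has to decide how many workers of each skill to place in each shift. Cost and contractual compliance are long-run averages that can usually be evaluated only by simulation. Prasad et al. [2013], hereafter PPBD, treat this problem by Lagrangian relaxation. Their algorithms tune a continuous parameter, round it at random to an integer vector, and compare a nominal simulation with a perturbed one.

The main result of PPBD is their Theorem 6, on the convergence of the staffing parameter for fixed multipliers. Its proof passes through five lemmas and invokes averaging on the natural time-scale, Hirsch's lemma and the Kushner–Clark theorem. It addresses two questions that are best kept apart.

- Does the rounded parameter converge to the rounding of a nearly stationary point? This is what the theorem states.
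- Does the unrounded parameter approach the stationary set? This is a stronger assertion, made inside the proof for a recursion in which simulation averages are replaced by exact values of the Lagrangian.

We answer the first question in Theorem 1, for both algorithms and every smoothing parameter, with the output rounded by a single random draw. The increments of the parameter form a convergent series, and clipping to a box preserves convergence. Moreover, every integer vector is stationary, because the rounding is constant near it.

The last fact shows that the stated theorem says little about optimality. We therefore answer the second question as well. Theorem 2 proves the stronger assertion for the Gaussian recursion that PPBD analyze, with fixed multipliers and a continuously differentiable Lagrangian. Corollary 3 carries it over to simulation, when the chains are uniformly ergodic and the simulation blocks grow. For Cauchy perturbations these two results require a cut-off outside a ball.

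Some change to the algorithms is necessary. Proposition 4 shows that, as printed, they can stall away from the stationary set while a multiplier diverges. In particular, Theorem 7 of PPBD, on the convergence of the multipliers, is false as stated.

## 2 Literature Survey

### 2.1 Staffing Algorithms

The model, the algorithms and the statement to be proved are those of PPBD. We use the numbering of their preprint of October 26, 2012. Randomized rounding for discrete parameters appears in Bhatnagar et al. [2011], and Prashanth et al. [2015] give companion staffing algorithms with Bernoulli perturbations. We know of no other proof of Theorem 6 of PPBD.

### 2.2 Stochastic Optimization

Smoothed functional estimates go back to Katkovnik and Kulchitsky [1972]. Treating them as unbiased gradients of a smoothed objective is standard; see Nesterov and Spokoiny [2017]. Davis and Drusvyatskiy [2019] introduced the Moreau envelope as a potential for projected stochastic gradient methods, and Pougkakiotis and Kalogerias [2022] combined it with Gaussian smoothing. Li and Milzarek [2022] used the envelope to prove almost sure convergence to stationarity, with an excursion argument of the kind found in Bertsekas and Tsitsiklis [2000]. Our proof of Theorem 2 is a compact, self-contained combination of these ideas.

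Lemma 5 is a discrete form of the familiar oscillation bound for reflection in an interval; see Kruk et al. [2007] for that reflection map. Growing simulation lengths are a classical device [L'Ecuyer and Glynn, 1994], and the perturbation identity in Section A.3 is due to Schweitzer [1968]. Recent work on other smoothed functional recursions includes Paul and Bhatnagar [2025] and Kartikey and Bhatnagar [2026].

Our analysis differs from that of PPBD in three ways.

1. It uses no limiting ODE and none of their lemmas. The only limit theorem for martingales that we need is that an $L^2$-bounded martingale converges almost surely.
2. Theorem 1 needs no estimate of the gradient and no averaging of the Markov noise.
3. Theorem 2 works with the smoothed Lagrangian, whose gradient the idealized recursion estimates without bias. No stability property of the stationary set has to be verified.

## 3 The Setting

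Let $\mathcal D=\{0,\dots,W\}^N$ be the set of staffing vectors. Let $\bar{\mathcal D}=[0,W]^N$, and let $\bar\Pi$ be the Euclidean projection onto $\bar{\mathcal D}$, which clips each coordinate. Each $k\in\mathcal D$ determines a Markov kernel $p_k$ on a compact state space $\mathcal S$. The cost is $c$, and the vector $g$ collects the service-level and queue stability constraint functions. For multipliers $\lambda\ge0$, put $l(x,\lambda)=c(x)+\lambda^Tg(x)$.

### 3.1 The Discrete Projection Operator

Fix $\zeta\in(0,1/2)$ and a continuously differentiable $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. Define a continuous function $s$ by $s(t)=0$ for $t\le0$, $s(t)=W$ for $t\ge W$, and, for $j=0,\dots,W-1$,

$$
s(t)=\begin{cases}
j, & j\le t\le j+\frac12-\zeta,\\
j+1-f\!\left(\frac{j+1/2+\zeta-t}{2\zeta}\right), & |t-j-\frac12|\le\zeta,\\
j+1, & j+\frac12+\zeta\le t\le j+1.
\end{cases}
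$$

The generalized projection [PPBD, (12)–(13)] is then

$$
\Pi_i(\theta)=\lfloor s(\theta_i)+U_i\rfloor,\qquad U\text{ uniform on }(0,1)^N. \tag{1}
$$

Write $w_k(\theta)=P(\Pi(\theta)=k)$. Rounding afresh before each transition gives the extended kernel

$$
p_\theta=\sum_{k\in\mathcal D}w_k(\theta)\,p_k,\qquad \theta\in\mathbb R^N.
$$

We denote the long-run averages of $l(\cdot,\lambda)$ and $g$ under $p_\theta$ by $L(\theta,\lambda)$ and $G(\theta)$.

### 3.2 Structure of the Algorithms

Fix $\beta>0$ and an integer $K\ge1$. Block $n$ consists of the instants $m=nK,\dots,(n+1)K-1$. Let $\mathcal F_n$ be the history before this block. At the start of the block, a perturbation $\eta(n)$ with density $\rho$ is drawn independently of $\mathcal F_n$. During the block, $X_m$ is simulated with parameter $\theta(n)$ and $\hat X_m$ with parameter $\theta(n)+\beta\eta(n)$. The updates [PPBD, (16), (20)] are

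$$
\begin{aligned}
\bar L(m+1)&=\bar L(m)+d(n)\big(l(X_m,\lambda(nK))-\bar L(m)\big),\\
\bar L'(m+1)&=\bar L'(m)+d(n)\big(l(\hat X_m,\lambda(nK))-\bar L'(m)\big),
\end{aligned}\tag{2}
$$

$$
\theta(n+1)=\bar\Pi\big(\theta(n)-b(n)Y_n\big),\qquad Y_n=\beta^{-1}\psi(\eta(n))\,\Delta_n, \tag{3}
$$

$$
\lambda(m+1)=\big(\lambda(m)+a(m)g(X_m)\big)^+. \tag{4}
$$

The initial values are deterministic. As printed, $\Delta_n=\bar L'(nK)-\bar L(nK)$. One might instead take this difference at the end of the block, and Theorem 1 and Proposition 4 cover both choices. The two algorithms are as follows.

1. *SASOC-SF-N:* $\rho$ is the standard Gaussian density and $\psi(\eta)=\eta$.
2. *SASOC-SF-C:* $\rho$ is proportional to $(1+\|\eta\|^2)^{-(N+1)/2}$ on $[-W,W]^N$ and vanishes elsewhere, and $\psi(\eta)=(N+1)\eta/(1+\|\eta\|^2)$.

In both cases $\psi(\eta)$ has mean zero and finite variance.

## 4 Problem Formulation

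We use the following assumptions.

**Assumption (A1).** The chain with kernel $p_\theta$ is ergodic for each $\theta$.

**Assumption (A2).** The functions $c$ and $g$ are continuous, and $L(\cdot,\lambda)$ is continuously differentiable.

**Assumption (A3).** The positive sequences $a(n),b(n),d(n)$ are square summable but not summable, and $a(n)/b(n)\to0$, $b(n)/d(n)\to0$.

These are the assumptions of PPBD, read for the continuous parameter and without their bound on second derivatives. PPBD obtain ergodicity and smoothness for non-integer $\theta$ by reference to Bhatnagar et al. [2011]. Theorem 1 needs neither of these extensions. In Theorem 2 they serve to define $L$ and its gradient, and in Corollary 3 we prove them.

The rest points of the projected gradient flow [PPBD, (26)] form the stationary set

$$
K^\lambda=\{\theta\in\bar{\mathcal D}:\ \langle\nabla_\theta L(\theta,\lambda),y-\theta\rangle\ge0\ \text{ for all }y\in\bar{\mathcal D}\}.
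$$

Let $(K^\lambda)^\epsilon$ be its open $\epsilon$-neighborhood in $\bar{\mathcal D}$. Let $(P^\lambda)^\epsilon\subset\mathcal D$ be the set of possible values of $\Pi$ on that neighborhood.

Theorem 6 of PPBD takes $\lambda(n)\equiv\lambda$. It asserts that, given $\epsilon>0$, for all small enough $\beta$ the parameter converges with probability one to some $\theta^*\in(P^\lambda)^\epsilon$. Since $\theta^*$ is an integer vector, this refers to the rounded parameter $\Pi(\theta(n))$, as the last line of their proof makes explicit.

We allow the multipliers to move, provided there is a deterministic nondecreasing sequence $R_n\ge1$ with

$$
\|\lambda(nK)\|\le R_n,\qquad \sum_nR_n^2\big(b(n)^2+d(n)^2\big)<\infty. \tag{5}
$$

Fixed multipliers satisfy (5) under (A3). So do multipliers updated by (4) with the step-sizes used by PPBD, which for $n\ge1$ are

$$
a(n)=\hat a/n,\qquad b(n)=\hat b/n^{\alpha'},\qquad d(n)=\hat d/n^{\alpha},\qquad \tfrac12<\alpha<\alpha'<1. \tag{6}
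$$

Indeed, $g$ is bounded, so we can then take $R_n=O(\log(n+2))$.

## 5 Our Results

All proofs are in Appendix A. The first result contains Theorem 6 of PPBD.

**Theorem 1** *Assume (A1)–(A3), and let the multipliers be fixed or, more generally, satisfy (5). For either algorithm, every $\beta>0$ and every $K\ge1$, the following hold with probability one.*

1. *$\theta(n)$ converges to a point $\theta(\infty)$.*
2. *If the output is rounded by (1) with a single draw $U$ independent of the run, then $\Pi(\theta(n))=\theta^*:=\Pi(\theta(\infty))$ for all large $n$.*
3. *$\theta^*\in(P^\lambda)^\epsilon$ for every $\lambda\ge0$ and $\epsilon>0$.*

**Remark 1** The single draw corresponds to the one rounding made when the algorithm terminates. If the output is rounded independently at every $n$, it still lies in $(P^\lambda)^\epsilon$, but it need not converge (Proposition 4).

We turn to the stronger assertion. The proof in PPBD studies their recursion (28). With its signs made consistent with their update (16), that recursion is (3) with

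$$
\Delta_n=L(\theta(n)+\beta\eta(n),\lambda)-L(\theta(n),\lambda).
$$

It is the case $e_n=0$ of the next theorem.

**Theorem 2** *Assume (A1)–(A3) and fix $\lambda$. Let $\theta(n)$ follow (3) with Gaussian perturbations. Suppose that the $\Delta_n$ are $\mathcal F_{n+1}$-measurable and uniformly bounded, and that*

$$
\Big|E[\Delta_n\mid\mathcal F_n,\eta(n)]-\big(L(\theta(n)+\beta\eta(n),\lambda)-L(\theta(n),\lambda)\big)\Big|\le e_n \tag{7}
$$

*for constants $e_n$ with $\sum_nb(n)e_n<\infty$. Given $\epsilon>0$, there is $\beta_0>0$ such that for each $\beta\in(0,\beta_0]$, with probability one, $\theta(n)\in(K^\lambda)^\epsilon$ for all large $n$.*

*The same holds for the Cauchy perturbations if $\psi(\eta)$ is set to zero for $\|\eta\|>W$.*

Condition (7) can be met by simulation. Call the kernels *uniformly ergodic* if there are $r\ge1$, $\delta>0$ and probability measures $\nu_k$ such that $p_k^r(x,\cdot)\ge\delta\nu_k$ for all $x\in\mathcal S$ and $k\in\mathcal D$. Irreducible aperiodic chains on a finite state space have this property.

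**Corollary 3** *Fix $\lambda$ and assume (A3). Suppose that $c$ and $g$ are continuous, that $f'(0)=f'(1)=0$, and that the kernels are uniformly ergodic. Then (A1) and (A2) hold. If block $n$ has a deterministic length $K_n\ge\log(n+2)/d(n)$ and $\Delta_n$ is taken at the end of the block, then the conclusion of Theorem 2 holds for (2)–(3), with the same cut-off in the Cauchy case.*

The condition on $f'$ is what makes the weights $w_k$ continuously differentiable, a property that PPBD also require.

## 6 A Counterexample

Take $N=W=1$, $\mathcal S=\{0,1\}$ and

$$
p_k(x,\{1\})=\frac{1+k}{3},\qquad c(x)=x,\qquad g(x)=\frac12-x.
$$

In the model of PPBD, this means utilization $1-x$, service-level attainment $x$ with target $1/2$, and all the cost weight on utilization. The queues are always stable, so we omit that constraint. Let $\zeta=1/4$ and $f(t)=6t^5-15t^4+10t^3$. Then $s(\theta)=f(2\theta-1/2)$ on $[1/4,3/4]$, and

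$$
G(\theta)=\frac{1-2s(\theta)}6,\qquad L(\theta,\lambda)=\frac\lambda2+\frac{(1-\lambda)(1+s(\theta))}3.
$$

All the assumptions of PPBD on the model hold, and $k=1$ is strictly feasible. For $\lambda\ne1$ we have $K^\lambda=[0,1/4]\cup[3/4,1]$.

Theorem 7 of PPBD asserts that $\lambda(n)$ converges almost surely to a set $F$. Every $\lambda\in F$ admits a point $\theta\in(K^\lambda)^\epsilon$ with $G(\theta)\le0$ and $\lambda G(\theta)=0$. Here $G$ vanishes only at $\theta=1/2$, so $F\subset\{0,1\}$ whenever $\epsilon<1/4$.

**Proposition 4** *Run either algorithm on this example with $\theta(0)=0.4$, step-sizes (6), any $\beta>0$ and any fixed $K$. Let the multiplier be either fixed or updated by (4). With positive probability, $\theta(n)\in[0.35,0.45]$ for all $n$. Almost surely on this event:*

1. *$\theta(n)$ stays at distance at least $0.1$ from $K^\lambda$, for every $\lambda\ne1$;*
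2. *independent roundings of the $\theta(n)$ take both values $0$ and $1$ infinitely often;*
3. *if the multiplier is updated, it tends to infinity, and so does not approach $F$.*

The step of PPBD that fails is the claim, made just after their Lemma 4, that $\bar L'$ tracks $L(\theta(n)+\beta\eta(n),\lambda)$. This target is redrawn in every block, whereas $\bar L'$ moves by only $O(d(n))$ in a block of fixed length. Proposition 4 concerns the limit and does not contradict the finite runs that PPBD report.

## 7 Conclusions

The convergence theorem of PPBD, with a single rounding draw, follows from the convergence of one random series. Approach to the stationary set is a separate matter. For fixed multipliers it follows from one descent inequality, provided the Lagrangian is continuously differentiable and the simulation bias satisfies (7). With blocks of fixed length it can fail.

We have not proved Theorem 2 for moving multipliers, or for Cauchy perturbations without the cut-off when $N\ge2$. A correct convergence theorem for the multipliers of a modified algorithm is also left for future work.

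## A Appendix: Convergence Analysis

Section A.1 is the complete proof of the main theorem. The remaining sections prove Theorem 2, Corollary 3 and Proposition 4, in that order. The letter $C$ denotes deterministic constants that may depend on $\beta$ but not on $n$.

### A.1 Convergence of the algorithms as printed

**Lemma 5** *Let $x_0\in[0,W]$, and let $x_{n+1}$ be $x_n+u_n$ clipped to $[0,W]$. For $n<m$,*

$$
|x_m-x_n|\le\max_{n\le j<m}|u_j+\dots+u_{m-1}|.
$$

*In particular, $x_n$ converges if $\sum_nu_n$ does.*

**Proof:** By symmetry, suppose $x_m>x_n$. Let $j$ be the last index in $[n,m)$ with $x_j\le x_n$. For $j\le i<m$ we have $x_{i+1}>x_n\ge0$, and hence $x_{i+1}\le x_i+u_i$. Summing gives $x_m-x_n\le x_m-x_j\le u_j+\dots+u_{m-1}$. The last claim follows from the Cauchy criterion. ■

**Proof of Theorem 1:** The samples in (2) are bounded by $CR_n$ up to the end of block $n$. Once $d(n)\le1$, each update in (2) is a convex combination, and the finitely many earlier updates affect only the constant. So $\bar L$ and $\bar L'$ are bounded by $CR_n$ up to the end of block $n$, and they change by at most $CR_nd(n)$ during it. We can therefore write

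$$
b(n)Y_n=\frac{b(n)}\beta\,\psi(\eta(n))A_n+\frac{b(n)}\beta\,\psi(\eta(n))B_n, \tag{8}
$$

where $A_n=\bar L'(nK)-\bar L(nK)$ is $\mathcal F_n$-measurable, $|A_n|\le CR_n$ and $|B_n|\le CR_nd(n)$.

The first term in (8) is a martingale difference with conditional second moment at most $CR_n^2b(n)^2$. The norm of the second term has conditional mean at most $CR_nb(n)d(n)$. Both bounds are summable by (5). Hence $\sum_nb(n)Y_n$ converges almost surely, and Lemma 5, applied to each coordinate, proves part 1.

Since $U$ is independent of $\theta(\infty)$, almost surely none of the numbers $s(\theta_i(\infty))+U_i$ is an integer. Part 2 follows from (1) and the continuity of $s$.

Finally, near any $k\in\mathcal D$ we have $\Pi(\theta)=k$. Thus $p_\theta=p_k$ and $L(\cdot,\lambda)$ is constant there. It follows that $k\in K^\lambda$ and $k=\Pi(k)\in(P^\lambda)^\epsilon$. So $(P^\lambda)^\epsilon=\mathcal D$, which proves part 3. ■

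### A.2 Convergence to the stationary set

We drop the fixed $\lambda$ from the notation. We have $L=L\circ\bar\Pi$, and $L$ does not vary with $\theta_i$ when $\theta_i$ is near $0$ or $W$. By (A2), $L$ and $\nabla L$ are therefore bounded and continuous on $\mathbb R^N$.

In the Gaussian case put $\kappa=\rho$. In the Cauchy case put $\kappa=(\rho-\rho_W)^+$, where $\rho_W$ is the value of $\rho$ on the sphere $\|\eta\|=W$. With the cut-off in Theorem 2, both cases satisfy $\nabla\kappa=-\psi\rho$ almost everywhere, and $0<\int\kappa<\infty$. Define

$$
V_\beta(\theta)=\int\kappa(\eta)L(\theta+\beta\eta)\,d\eta.
$$

Differentiating, integrating by parts and using $E\psi(\eta)=0$, we obtain

$$
\nabla V_\beta(\theta)=\int\kappa(\eta)\nabla L(\theta+\beta\eta)\,d\eta
=\frac1\beta E\big[\psi(\eta)\big(L(\theta+\beta\eta)-L(\theta)\big)\big]. \tag{9}
$$

Since $L$ is Lipschitz, the last expression shows that $\nabla V_\beta$ is Lipschitz. Let $Z_\beta$ be the set of $x\in\bar{\mathcal D}$ such that $\langle\nabla V_\beta(x),y-x\rangle\ge0$ for all $y\in\bar{\mathcal D}$.

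**Lemma 6** *Given $\epsilon>0$, we have $Z_\beta\subset(K^\lambda)^\epsilon$ for all small enough $\beta$.*

**Proof:** Otherwise there are $\beta_j\to0$ and $x_j\in Z_{\beta_j}\setminus(K^\lambda)^\epsilon$, and we may assume $x_j\to x$. By (9) and dominated convergence, $\nabla V_{\beta_j}(x_j)\to(\int\kappa)\nabla L(x)$. Passing to the limit in the inequalities defining $Z_{\beta_j}$ gives $x\in K^\lambda$, a contradiction. ■

**Proof of Theorem 2:** Fix $\beta$ as in Lemma 6 and write $V=V_\beta$. Since $\bar{\mathcal D}$ is compact, it suffices to show that almost surely every limit point of $\theta(n)$ lies in $Z_\beta$. By (7) and (9),

$$
\|E[Y_n\mid\mathcal F_n]-\nabla V(\theta(n))\|\le Ce_n,\qquad E[\|Y_n\|^2\mid\mathcal F_n]\le C. \tag{10}
$$

*Step 1: descent.* Let $M>0$ be a Lipschitz constant of $\nabla V$. For $x\in\bar{\mathcal D}$, define

$$
\varphi(x)=\min_{y\in\bar{\mathcal D}}\{V(y)+M\|x-y\|^2\},\qquad Q(x)=V(x)-\varphi(x)\ge0.
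$$

The function being minimized is strictly convex. Its minimizer $y(x)$ is therefore unique and continuous in $x$, and $\varphi$ and $Q$ are continuous. If $Q(x)=0$, then $x$ itself is the minimizer, so $x\in Z_\beta$. Also, by the Lipschitz property of $\nabla V$,

$$
\langle\nabla V(x),x-y(x)\rangle\ge V(x)-V(y(x))-M\|x-y(x)\|^2=Q(x). \tag{11}
$$

Put $y_n=y(\theta(n))$. Projection onto $\bar{\mathcal D}$ does not increase the distance to $y_n$, so

$$
\begin{aligned}
\varphi(\theta(n+1))&\le V(y_n)+M\|\theta(n)-b(n)Y_n-y_n\|^2\\
&=\varphi(\theta(n))-2Mb(n)\langle Y_n,\theta(n)-y_n\rangle+Mb(n)^2\|Y_n\|^2.
\end{aligned}
$$

Taking expectations and using (10) and (11) gives

$$
E\varphi(\theta(n+1))\le E\varphi(\theta(n))-2Mb(n)\,EQ(\theta(n))+C\big(b(n)e_n+b(n)^2\big).
$$

Since $\varphi$ is bounded, summing over $n$ shows that

$$
\sum_nb(n)Q(\theta(n))<\infty\quad\text{almost surely.} \tag{12}
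$$

*Step 2: limit points.* By (10), the martingale $\sum_nb(n)(Y_n-E[Y_n\mid\mathcal F_n])$ converges almost surely, and $E[Y_n\mid\mathcal F_n]$ is uniformly bounded. Lemma 5 therefore gives a constant $C_1>0$ and random $\delta_n\to0$ such that

$$
\|\theta(m)-\theta(n)\|\le C_1\sum_{i=n}^{m-1}b(i)+\delta_n\qquad(m\ge n). \tag{13}
$$

Fix a sample path on which (12) and (13) hold. Suppose that $\theta(n_j)\to x$ with $Q(x)>0$. Choose $\tau>0$ so that $Q\ge Q(x)/2$ within distance $2C_1\tau$ of $x$. Let $m_j$ be the first index with $\sum_{i=n_j}^{m_j}b(i)>\tau$. For large $j$, (13) keeps $\theta(n_j),\dots,\theta(m_j)$ within distance $2C_1\tau$ of $x$. Hence

$$
\sum_{i\ge n_j}b(i)Q(\theta(i))\ge\tau Q(x)/2
$$

for all large $j$, contradicting (12). Every limit point thus has $Q(x)=0$ and lies in $Z_\beta$. ■

### A.3 Simulation over growing blocks

**Proof of Corollary 3:** For each $\theta$, some weight $w_k(\theta)$ is at least $1/|\mathcal D|$. Thus $p_\theta^r(x,\cdot)\ge\delta|\mathcal D|^{-r}\nu_k$ for all $x$, and $p_\theta^r$ contracts total variation distance by a factor independent of $\theta$. It follows that $p_\theta$ has a unique invariant law $\pi_\theta$, and that for some $\gamma\in(0,1)$,

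$$
\sup_{\theta,x}\|p_\theta^j(x,\cdot)-\pi_\theta\|_{TV}\le C\gamma^j. \tag{14}
$$

This proves (A1).

By (14), $\pi_\theta$ is continuous in total variation, and $v_\theta=\sum_{j\ge0}(p_\theta^jl-L(\theta))$ is continuous in the supremum norm. Integrating the identity $v_\theta-p_\theta v_\theta=l-L(\theta)$ against $\pi_{\theta'}$ gives

$$
L(\theta')-L(\theta)=\sum_k\big(w_k(\theta')-w_k(\theta)\big)\,\pi_{\theta'}(p_kv_\theta).
$$

The weights are continuously differentiable. Hence so is $L$, with $\nabla L(\theta)=\sum_k\pi_\theta(p_kv_\theta)\nabla w_k(\theta)$. This proves (A2).

The averages in (2) are uniformly bounded, as in Section A.1, so it remains to check (7). Consider either simulation in block $n$. Write $\theta$ for its parameter, $l_1,\dots,l_{K_n}$ for its samples, and $d=d(n)$. Its average satisfies

$$
\bar L_{\rm end}-L(\theta)=(1-d)^{K_n}\big(\bar L_{\rm start}-L(\theta)\big)+d\sum_{j=1}^{K_n}(1-d)^{K_n-j}\big(l_j-L(\theta)\big).
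$$

For large $n$ we have $1-d\ge\sqrt\gamma$. By (14), the conditional mean of the right side, given $\mathcal F_n$ and $\eta(n)$, is then bounded in absolute value by

$$
C(1-d)^{K_n}\Big(1+\sum_{j\ge1}\gamma^{j/2}\Big)\le Ce^{-dK_n}\le\frac C{n+2}.
$$

So (7) holds with $e_n=C/(n+2)$, and $\sum_nb(n)e_n<\infty$ by the Cauchy–Schwarz inequality. ■

### A.4 The counterexample

**Proof of Proposition 4:** Condition (5) holds, so the bounds following (8) apply. By Lemma 5, for any $n_0$,

$$
\sup_{m\ge n_0}|\theta(m)-\theta(n_0)|\le2\sup_{m\ge n_0}\Big|\sum_{n=n_0}^mb(n)Y_n\Big|.
$$

Apply Kolmogorov's maximal inequality to the first term of (8) and Markov's inequality to the second. Given $\mathcal F_{n_0}$, the right side exceeds $1/40$ with probability at most $C\sum_{n\ge n_0}R_n^2(b(n)^2+d(n)^2)$. Fix $n_0$ so large that this is at most $1/2$.

We also have $|Y_n|\le CR_n|\eta(n)|$. The first $n_0$ steps therefore move $\theta$ by at most $1/40$ whenever $\eta(0),\dots,\eta(n_0-1)$ are small enough, which happens with positive probability. Hence, with positive probability, $|\theta(n)-0.4|\le1/20$ for all $n$.

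On this event, part 1 follows from the form of $K^\lambda$. Part 2 follows from the second Borel–Cantelli lemma, since $0<s(0.35)\le s(\theta(n))\le s(0.45)<1$.

For part 3, the conditional mean of $g(X_m)$ given the past is $G(\theta(\lfloor m/K\rfloor))$, which on the event is at least $G(0.45)>0$. The martingale $\sum_ma(m)\big(g(X_m)-G(\theta(\lfloor m/K\rfloor))\big)$ converges almost surely, and $\sum_ma(m)=\infty$. Thus $\sum_ma(m)g(X_m)=+\infty$. Since $\lambda(m+1)\ge\lambda(m)+a(m)g(X_m)$, we conclude that $\lambda(m)\to\infty$. ■
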